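# When Must Claim Sources Be Modeled Together? A Sharp Stein Threshold for Tweedie and Compound Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer with several sources of claim data can model each source alone or all of them together. We determine when the first choice can always be improved. Under variance-normalized squared error, we ask whether some single-target procedure is both minimax and admissible among all procedures, including those that combine sources. For $K$ sources, each with one unknown Tweedie mean and power $\rho\in(1,2)$, we prove that such a procedure exists if and only if $K(3-2\rho)\le 2-\rho$. The number of sources that forces simultaneous modeling thus diverges as $\rho$ increases to $3/2$, and no number suffices from there on. This follows from a theorem for general compound Poisson exponential families, in which the threshold depends only on the limiting coefficients of variation of the claim sizes. The proof also yields proper Bayes minimax estimators for any two or more Tweedie means, and for a single mean when $\rho>3/2$.

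**Keywords:** Multi-source insurance data, Tweedie model, Stein's paradox, Admissibility, Minimax estimation, Credibility

## 1. INTRODUCTION

An aggregate insurance loss is zero when no claim occurs and is otherwise a sum of positive amounts. Tweedie's compound Poisson model (Jørgensen, 1987) captures both features in one exponential family. Insurers observe such losses for many lines, territories and years. Fontaine et al. (2018) proposed fitting these sources jointly, and found in sparse regression experiments that this outperforms the single-target practice of fitting each source alone. Their findings raise a basic question. Does the advantage require the sources to be related, or can a good single-target procedure always be beaten, whatever the true means?

For normal data the answer is Stein's paradox. With three or more unrelated means the usual estimator is inadmissible (Stein, 1956), and with five or more there are proper Bayes minimax estimators (Strawderman, 1971). For Poisson means under variance-normalized loss, the corresponding numbers are two and three (Clevenson and Zidek, 1975; Ghosh and Parsian, 1981). Brown (1971) and Johnstone (1986) characterized admissibility in these two models through recurrence of Markov processes.

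Improved estimators are also known for various lattice and smooth families (Hudson, 1978; Berger, 1980; Hwang, 1982; Hamura and Kubokawa, 2020). Berger (1980) and Brown (1980) showed that reweighting the loss can move the critical dimension, and Gutmann (1982) showed that the paradox is absent on finite sample spaces. To our knowledge, no threshold has been established for compound Poisson losses.

There is a further difficulty. For one normal or Poisson mean, the observation is the only minimax estimator, so there is one single-target procedure to beat. A Tweedie mean turns out to have many minimax estimators. Showing that sources must be combined requires improving on all of them.

In this paper, we answer the question for a broad class of compound Poisson families. Suppose each source has one unknown mean, and let $c_k$ be the limiting squared coefficient of variation of a claim in source $k$. Every minimax single-target procedure is inadmissible if

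$$\sum_{k=1}^K(1-c_k)_+>1,$$

and some minimax single-target procedure is admissible if the sum is less than one. Sources whose claims are at least as variable as exponential claims therefore contribute nothing. For Tweedie sources with a common power, we also settle the case of equality.

Our approach is guided by the differential heuristics of Brown (1979). It combines the bias inequality of Hodges and Lehmann (1951) and Karlin (1958), the monotonicity principle of Karlin and Rubin (1956), and the method of Blyth (1951) with the symmetrization of Eaton (1992). The new work lies in obtaining risk inequalities that hold at every parameter value, from portfolios with almost no claims to very large ones.

Section 2 sets up the model. Section 3 states the threshold and describes the estimators behind it. Section 4 draws consequences for the Tweedie model, and Section 5 discusses what remains open. The main proofs are in the appendices.

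## 2. METHODOLOGY

### 2.1. Compound Poisson Exponential Families

A *cell* is a group of policies with one unknown parameter. It is specified by a known, finite, nonzero measure $G$ on $(0,\infty)$. Let

$$\kappa(\theta)=\int e^{\theta z}\,G(dz),$$

and let $\Theta=(-\infty,\bar\theta)$ be the interior of the set where $\kappa$ is finite. Under $P_\theta$, the number of claims is Poisson with mean $\kappa(\theta)$, and the claim sizes are independent with law $e^{\theta z}G(dz)/\kappa(\theta)$. Their total $Y$ has density

$$p_\theta(y)=\exp\{\theta y-\kappa(\theta)\}$$

with respect to $\nu=\sum_{j\ge0}G^{*j}/j!$. Its mean and variance are $\mu=\dot\kappa$ and $V=\ddot\kappa$. A single claim has mean $m=\mu/\kappa$ and squared coefficient of variation $c(\theta)=\dot m/m^2$, so that

$$V=\{1+c(\theta)\}\mu^2/\kappa=\{1+c(\theta)\}\kappa m^2. \tag{1}$$

We assume throughout that each cell satisfies

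$$\mu(\theta)\to\infty\quad\text{and}\quad c(\theta)\to c<\infty\qquad\text{as }\theta\uparrow\bar\theta. \tag{2}$$

Then $\mu$ maps $\Theta$ onto $(0,\infty)$. Write $\hat\theta$ for its inverse, and set $\hat\kappa(y)=\kappa(\hat\theta(y))$ with $\hat\kappa(0)=0$. This is the fitted number of claims.

The Tweedie model $\mathrm{Tw}(\mu,\phi,\rho)$, in which $V=\phi\mu^\rho$, corresponds to $G(dz)\propto z^{\alpha-1}e^{-z}dz$ with $\alpha=(2-\rho)/(\rho-1)$. The proportionality constant determines $\phi$, and

$$c(\theta)\equiv\frac{\rho-1}{2-\rho}. \tag{3}$$

Condition (2) also holds with $c=1/\alpha$ whenever $G$ has a density asymptotic to a multiple of $z^{\alpha-1}e^{-\beta z}$ at infinity, with $\alpha,\beta>0$. It holds with $c=0$ whenever claims are bounded, which includes the Poisson model.

Exposures and a known tariff can be absorbed into a cell, as in Ohlsson and Johansson (2006). If its policies have independent responses $y_j\sim\mathrm{Tw}(o_j\mu,\phi/w_j,\rho)$ and $W=\sum_jw_jo_j^{2-\rho}$, then $\sum_jw_jo_j^{1-\rho}y_j/W$ is sufficient and follows $\mathrm{Tw}(\mu,\phi/W,\rho)$.

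### 2.2. A Decision Framework for Multi-Source Claim Data

Consider $n$ independent cells, each with its own measure $G_i$, partitioned into sources $I_1,\ldots,I_K$. The cells of a source may be, for example, the levels of a rating factor. No relation among the parameters $\theta_i$ is assumed. An estimator $\delta$ has risk

$$R(\theta,\delta)=\sum_{i=1}^n\frac{E_\theta\{\delta_i(Y)-\mu_i\}^2}{V_i}. \tag{4}$$

This Pearson loss is the quadratic approximation to the deviance. It does not depend on the monetary unit of any cell, and it is the loss of Stein (1956) and of Clevenson and Zidek (1975) in their models.

An estimator is *single-target* if, for $i\in I_k$, $\delta_i$ depends only on the data of source $k$. It is *admissible* if no estimator, single-target or not, has risk that is nowhere larger and somewhere smaller. Admissibility alone says little, since every positive constant estimator has it. We therefore also require minimaxity, which has a simple meaning here. The following lemma is proved in Appendix B.

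**Lemma 1.** *The minimax risk is $n$, the constant risk of $Y$. A single-target estimator is minimax if and only if, for every $k$, its risk on source $k$ never exceeds $|I_k|$.*

Thus a minimax single-target estimator is one that is never worse than the raw experience in any source.

## 3. THE THRESHOLD

Section 3.1 states the main result. Sections 3.2 and 3.3 describe the estimators used on the two sides of the threshold.

### 3.1. Main Result

Define

$$d_i=1+c_i,\qquad D_k=\sum_{i\in I_k}d_i,\qquad \Delta=\sum_{k=1}^K(2-D_k)_+ .$$

Only sources consisting of one cell with $c_i<1$ contribute to $\Delta$.

**Theorem 1.**

*(a) If $\Delta<1$, some single-target estimator is minimax and admissible. The same holds if $\Delta=1$, every function $c_i(\cdot)$ is constant, and at most one source has $D_k=2$.*

*(b) If $\Delta>1$, every minimax single-target estimator is inadmissible.*

Parts (a) and (b) are proved in Appendices C and D, respectively.

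### 3.2. A Minimax Bayes Rule for One Source

Fix a source $I$ and write $D=\sum_{i\in I}d_i$. For $B\ge1$ and $b\ge0$, let

$$x=B+\sum_{i\in I}d_i\kappa_i(\theta_i),\qquad X=B+\sum_{i\in I}d_i\hat\kappa_i(y_i), \tag{5}$$

and define on $[B,\infty)$

$$v(t)=\frac1{1+(B/t)^{1/4}},\qquad F(t)=t^{-b}v(t)^{4b},\qquad q(t)=-\frac{F'(t)}{F(t)}=\frac{b\,v(t)}t .$$

We use the possibly improper prior $\pi(d\theta)=F(x)\prod_{i\in I}V_i\,d\theta_i$. Its Bayes rule under (4) is

$$\delta_i(y)=\frac{\int\mu_iV_i^{-1}p_\theta(y)\,\pi(d\theta)}{\int V_i^{-1}p_\theta(y)\,\pi(d\theta)}\quad\text{if }y_i>0,\qquad \delta_i(y)=0\quad\text{if }y_i=0, \tag{6}$$

where $p_\theta$ is now the joint density. For $b=0$ this rule is $Y$.

**Theorem 2.** *Let $0<b<2(D-1)$, or let $0<b=2(D-1)$ with every $c_i(\cdot)$ constant. For all sufficiently large $B$, the rule (6) has risk strictly less than $|I|$ at every $\theta$. Moreover, uniformly in $y$ and large $B$,*

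$$\delta_i(y)=y_i\{1-d_i\,q(X)+O(X^{-2})\}. \tag{7}$$

The proof is in Appendix B. The estimator in Theorem 1(a) applies (6) to each source, with $b$ at or near its largest permitted value.

**Remark.** The form of $\Delta$ has an informal explanation. With $b=2(D-1)$, the prior gives mass about $t^{(2-D)_+}$ to portfolios with at most $t$ expected claims. The product over sources has mass about $t^\Delta$ on a region whose radius in the Fisher metric is about $\sqrt t$. It therefore behaves like Lebesgue measure in dimension $2\Delta$, and two is the critical dimension for recurrence.

### 3.3. A Simultaneous Improvement

Suppose $\Delta>1$, and let $L$ be the set of cells that contribute to $\Delta$. Let $\delta$ be minimax and single-target, with each $\delta_i$, $i\in L$, admissible in its own cell. Appendix D shows that for suitable thresholds $z_i$, large $B$ and small $\varepsilon>0$, replacing these components by

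$$\delta_i^*(Y)=\delta_i(Y_i)-\frac{\varepsilon\,d_iY_i}{B+\sum_{l\in L}d_l\hat\kappa_l(Y_l)}\,\mathbf 1\{Y_l>z_l\text{ for all }l\in L\} \tag{8}$$

strictly lowers the risk at every parameter value. No smoothness or Bayes representation of $\delta$ is assumed.

## 4. CONSEQUENCES FOR THE TWEEDIE MODEL

### 4.1. The Critical Number of Sources

**Corollary 1.** *Let all cells be Tweedie with a common power $\rho\in(1,2)$ and arbitrary known dispersions, and let $K_1$ sources consist of a single cell. A minimax and admissible single-target estimator exists if and only if*

$$K_1(3-2\rho)\le2-\rho .$$

*Proof.* By (3), $d_i=1/(2-\rho)>1$, so $\Delta=K_1(3-2\rho)_+/(2-\rho)$. If $\Delta=1$, then $\rho<3/2$ and no source has $D_k=2$. Theorem 1 thus covers every case. □

Table 1: *The smallest number of one-cell sources for which every minimax single-target estimator is inadmissible.*

| Power $\rho$ | 1.2 | 4/3 | 1.4 | 1.45 | 1.49 | $[1.5,2)$ |
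|---|---|---|---|---|---|---|
| Squared coefficient of variation | 1/4 | 1/2 | 2/3 | 9/11 | 49/51 | $\ge1$ |
| Critical number of sources | 2 | 3 | 4 | 6 | 26 | none |

### 4.2. Proper Bayes Minimax Estimation

**Corollary 2.** *For any $n$ cells satisfying (2), let $D=\sum_{i=1}^nd_i$. If $D>1$, an admissible rule of the form (6) dominates $Y$. A proper Bayes minimax estimator exists if $D>2$, and none exists if $D<2$.*

*Proof.* Treat all cells as one source. If $D>1$ then $\Delta<1$, and the first claim follows from Theorem 2 and the construction in Appendix C. If $D>2$, choose $D<b<2(D-1)$. The prior is then finite by (14).

Finally, suppose $D<2$ and a proper Bayes minimax estimator exists. Apply it separately to $K$ independent copies of the problem. The result is minimax and single-target. It is Bayes for the product prior with finite Bayes risk, hence admissible by strict convexity of the loss. This contradicts Theorem 1(b) once $K(2-D)>1$. □

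For Poisson cells, $D=n$ and we recover the classical numbers two and three. For Tweedie cells, $D>2$ holds for any two cells, and for one cell when $\rho>3/2$. In particular, combining Tweedie cells in pairs already gives a minimax procedure that no further pooling can uniformly improve.

## 5. CONCLUSION

We have shown that the variability of individual claims decides whether separate minimax modeling of compound Poisson sources can be admissible. In the Tweedie family, the transition occurs at exponential claim sizes. For $\rho\ge3/2$, there is a minimax single-target estimator against which any gain from combining sources must be paid for at other parameter values. Such a trade can be very favorable when sources share structure, as they do in the experiments of Fontaine et al. (2018).

The results are exact finite-sample statements, but we have not computed $B$, and the gain from (8) may be small. The dispersions and powers are taken as known, and the loss is (4) rather than the deviance itself. Unsaturated or penalized log-linear regression is not covered. The cases of $\Delta=1$ excluded from Theorem 1(a) also remain open, although none arises for Tweedie cells with a common power.

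## APPENDICES

### Appendix A. Uniform Estimates for One Cell

Constants $C$ may change from line to line. They may depend on the measures $G_i$ and on $b$, but not on $\theta$, $y$ or $B$. Under a specified measure of bounded mass, $W=\mathcal O(a)$ means that $\|W\|_r\le C_ra$ for every finite $r\ge1$. By Hölder's inequality, such bounds can be multiplied. Write $\xi=(Y-\mu)/\sqrt V$, and note from (1) that $\mu^2/V\le\kappa$.

We repeatedly use the monotone likelihood ratio (MLR) property. Under probability densities proportional to $e^{\theta y}$ with respect to a fixed measure, the mean of a nondecreasing function of $y$ is nondecreasing in $\theta$. The same holds with $\theta$ and $y$ exchanged. In particular, $m$ and $V/\mu$ are nondecreasing. Hence so is $y/\hat\kappa(y)$, and $\hat\kappa(y)\le C(1+y)$.

**Lemma 2.** *There is $\theta_1\in\Theta$ with $\kappa(\theta_1)\ge1$ such that the following hold.*

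*(a) As $\theta\uparrow\bar\theta$, we have $\kappa\to\infty$ and $1/\{m(\bar\theta-\theta)\}\to c$, where $1/\infty=0$. For $\theta\ge\theta_1$, $E_\theta e^{2|\xi|}\le C$.*

*(b) For $\theta\ge\theta_1$ and $y\ge0$,*

$$\Big|\hat\kappa(y)-\kappa-\frac\mu V(y-\mu)\Big|\le C\,\frac{(y-\mu)^2}V .$$

*(c) Let $f$ be $\mu$ or $V/\mu$. For $\theta\ge\theta_1$, $\vartheta\in\Theta$ and $t=\kappa(\vartheta)/\kappa(\theta)$,*

$$|f(\vartheta)/f(\theta)-1|\le C|t-1|(1+t)^C .$$

*(d) For all $\theta$, $\hat\kappa(Y)-\kappa=\mathcal O(\sqrt{1+\kappa})$ under $(1+\xi^2+Y/\mu)\,dP_\theta$.*

*Proof.* (a) The derivative of $1/m$ is $-c(\theta)$. If $\bar\theta=\infty$, this forces $c=0$. If $\bar\theta<\infty$, then $m\to\infty$, since otherwise $\log\kappa$ and $\mu=\kappa m$ would stay bounded above. In that case $1/m(\theta)=\int_\theta^{\bar\theta}c(t)\,dt$. This gives the second limit. In both cases $\int^{\bar\theta}m=\infty$, so $\kappa\to\infty$.

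Choose $\theta_0$ with $c(\theta)\le c+1$ for $\theta\ge\theta_0$, and put $t_0=1/(2c+2)$. For $\theta\ge\theta_0$, the interval $[\theta,\theta+t_0/m(\theta)]$ lies in $\Theta$, and $m\le2m(\theta)$ on it. A claim size $Z$ therefore satisfies

$$E_\theta e^{t_0Z/m}=\kappa(\theta+t_0/m)/\kappa(\theta)\le e^{2t_0}.$$

In particular $\kappa^{(3)}\le C\kappa m^3$. Take $\theta_1$ with $\kappa(\theta_1)\ge\max\{2\kappa(\theta_0),16/t_0^2\}$. Since $V\ge\kappa m^2$, for $\theta\ge\theta_1$ we get

$$\log E_\theta e^{\pm2\xi}=\kappa E_\theta\big[e^{\pm2Z/\sqrt V}-1\mp2Z/\sqrt V\big]\le2E_\theta\big[(Z/m)^2e^{t_0Z/(2m)}\big]\le C .$$

(b) We have $\hat\kappa'=\mu/V$ and $\hat\kappa''=(1-\mu\kappa^{(3)}/V^2)/V$, evaluated at $\hat\theta(y)$. For $y\ge\mu/2$, we have $\hat\theta(y)\ge\theta_0$ and $V(\hat\theta(y))\ge\mu^2/(4\kappa)\ge V/C$. So $|\hat\kappa''|\le C/V$ on this range, and Taylor's theorem applies. For $y<\mu/2$, the left side is at most $2\kappa\le C(y-\mu)^2/V$.

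(c) On $[\theta_0,\bar\theta)$, the derivative of $\log f$ with respect to $\log\kappa$ is $1+c(\theta)$ or $(\kappa^{(3)}/V-V/\mu)/m$. Both lie in $[0,C]$, which proves the bound for $t\ge1/2$. For $t<1/2$ the left side is at most one.

(d) For $\theta\ge\theta_1$, use (a), (b) and $Y/\mu\le1+C|\xi|$. For $\theta<\theta_1$, MLR bounds every moment of $Y$ under the normalized measures $Y^jdP_\theta$, $j=0,1,2$. The claim follows from $\hat\kappa(Y)\le C(1+Y)$, $\xi^2\le2Y^2/V+2\kappa$ and $E_\theta Y^2/V\le1+\kappa$. □

Let $\Pi_0^y,\Pi_1^y,\Pi_2^y$ be the posterior laws of $\theta$ under the priors $d\theta$, $\mu\,d\theta$ and $V\,d\theta$. We take $y>0$ for the first two and $y\ge0$ for the third. Put

$$\tau(y)=y+\frac{y^2}{1+\hat\kappa(y)} .$$

**Lemma 3.** *These posteriors are proper. Under each, $\kappa-\hat\kappa(y)=\mathcal O(\sqrt{1+\hat\kappa(y)})$, and the mean of $\kappa-\hat\kappa(y)$ is $O(1)$. The measure $(\mu-y)^2\,d\Pi_0^y/\tau(y)$ has bounded mass, and the $\mathcal O$ bound holds under it as well.*

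*Proof.* Write $E_j$ for expectation under $\Pi_j^y$. For $y>0$, regard $\mu$ as a function of $\lambda=\kappa(\theta)$. The likelihood is proportional to $e^{-\psi(\lambda)}$, where

$$\psi(\lambda)=\int_{\hat\kappa}^\lambda\Big(1-\frac y{\mu(t)}\Big)dt\ \ge\ \lambda-\hat\kappa-\hat\kappa\log(\lambda/\hat\kappa). \tag{9}$$

The inequality holds because $\mu(t)/t$ is nondecreasing. By Lemma 2(c), $\mu$ and $V$ grow polynomially in $\lambda$, so all integrals below converge at $\bar\theta$. At $-\infty$, the functions $\mu$, $V$ and $e^{\theta y}$ are integrable. This proves propriety, and the same bounds cover $\Pi_2^0$, whose likelihood is $e^{-\lambda}$.

Integrating the $\theta$-derivative of $f(\kappa)p_\theta(y)$, first with $f=1$ and then with any polynomial $f$, gives

$$E_0\mu=y,\qquad E_0f(\kappa)=E_1\{f(\kappa)-f'(\kappa)\}. \tag{10}$$

Suppose $y\ge y_1$, where $y_1\ge\mu(\theta_1)$ is a large constant. Under $\Pi_1^y$, the density of $\lambda$ is proportional to $e^{-\psi}$. Lemma 2(c) gives $\psi\le C$ on $[\hat\kappa,\hat\kappa+\sqrt{\hat\kappa}]$, so the normalizing constant is at least $\sqrt{\hat\kappa}/C$. By (9) and Stirling's formula, this density is at most $C$ times the Gamma$(\hat\kappa+1,1)$ density. Hence $\kappa-\hat\kappa=\mathcal O(\sqrt{\hat\kappa})$ under $\Pi_1^y$, and by (10) also under $\Pi_0^y$.

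Lemma 2(c) now gives $\mu-y=\mathcal O(y/\sqrt{\hat\kappa})$ under $\Pi_0^y$, which proves the assertions about the weighted measure. Apply Lemma 2(b) at the parameter $\hat\theta(y)$ and the point $\mu$. Since $E_0\mu=y$,

$$|E_0\kappa-\hat\kappa|\le C\,E_0(\mu-y)^2/V(\hat\theta(y))\le C .$$

Also $E_1\kappa=E_0\kappa+1$ by (10). Finally, $d\Pi_2^y/d\Pi_1^y$ is proportional to $V/\mu$, so it equals $1+\mathcal O(\hat\kappa^{-1/2})$ by Lemma 2(c) when $y_1$ is large. Both estimates therefore pass to $\Pi_2^y$.

For $y<y_1$, MLR bounds all posterior moments of $\kappa$ and $\mu$ by their values at $y_1$. In addition,

$$E_0\{(\mu-y)^2(1+\kappa)^r\}\le yE_1\{\mu(1+\kappa)^r\}+y^2E_0(1+\kappa)^r\le C_ry .$$

These bounds give all the assertions on this range. □

**Lemma 4.** *Let $w\ge B\ge1$, and let $W\ge B$ satisfy $W-w=\mathcal O(\sqrt w)$. Then $w/W=\mathcal O(1)$. If $a\ge0$ and $|f''(t)|\le Ct^{-a-2}$ on $[B,\infty)$, then*

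$$f(W)=f(w)+f'(w)(W-w)+\mathcal O(w^{-a-1}).$$

*Proof.* Every $t$ between $W$ and $w$ satisfies $w/t\le2+4(W-w)^2/w$. Indeed, either $t\ge w/2$, or $W<w/2$ and $w/t\le w\le4(W-w)^2/w$. The bound is $\mathcal O(1)$, and Taylor's theorem finishes the proof. □

### Appendix B. Minimaxity

*Proof of Lemma 1.* Write $V_i[t]$ for the variance in cell $i$ at mean $t$. Give the $\mu_i$ independent squared-cosine priors on $[t,(1+\varepsilon)t]$, each with Fisher information $4\pi^2/(\varepsilon t)^2$. The van Trees inequality (Gill and Levit, 1995) bounds Bayes squared error below by the reciprocal of the expected sample information plus the prior information. The Bayes risk in cell $i$ is therefore at least

$$\frac1{V_i[(1+\varepsilon)t]}\Big\{\frac1{V_i[t]}+\frac{4\pi^2}{\varepsilon^2t^2}\Big\}^{-1}.$$

By (1), (2) and $\kappa\to\infty$, its lower limit as $t\to\infty$ is at least $(1+\varepsilon)^{-2}$. So the maximum risk on any set of cells is at least the number of those cells, and $Y$ attains this bound. For a single-target estimator, the maximum total risk is the sum of the maximum risks of the sources. □

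*Proof of Theorem 2.* We have $1/2\le v<1$ and $tv'=v(1-v)/4$. Hence, uniformly in $B$,

$$F(t)\ge2^{-4b}t^{-b},\qquad |F^{(j)}(t)|\le C_jt^{-b-j},\qquad |q^{(j)}(t)|\le C_jt^{-1-j}.$$

*Step 1: expansion of the rule.* Fix $y$ with $y_i>0$. Let $\mathbb E$ denote expectation under the product of $\Pi_0^{y_i}$ in cell $i$ and $\Pi_2^{y_l}$ in the other cells. Let $\tilde{\mathbb E}$ use $\Pi_1^{y_i}$ in cell $i$ instead. Then $\delta_i=\mathbb E\{\mu_iF(x)\}/\mathbb EF(x)$. Integration by parts in $\theta_i$ gives

$$\mathbb E\{(\mu_i-y_i)F(x)\}=d_i\,\mathbb E\{\mu_iF'(x)\}=d_iy_i\,\tilde{\mathbb E}F'(x).$$

Under both laws, Lemma 3 shows that $x-X=\mathcal O(\sqrt X)$, with mean $O(1)$. By Lemma 4,

$$\mathbb EF(x)=F(X)+O(X^{-b-1}),\qquad \tilde{\mathbb E}F'(x)=F'(X)+O(X^{-b-2}). \tag{11}$$

Taking the ratio proves (7) for large $B$.

*Step 2: expansion of the risk.* Fix $\theta$, and write $\delta_i=Y_i-d_iY_iQ_i$ with $Q_i=q(X)+O(X^{-2})$. The risk in cell $i$, minus one, is

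$$-2d_iE_\theta\Big\{\frac{Y_i(Y_i-\mu_i)}{V_i}Q_i\Big\}+d_i^2E_\theta\Big\{\frac{Y_i^2}{V_i}Q_i^2\Big\}. \tag{12}$$

Under $(1+\xi_i^2)\,dP_\theta$, independence and Lemma 2(d) give $X-x=\mathcal O(\sqrt x)$. With $q$ and $q'$ evaluated at $x$, Lemma 4 yields

$$Q_i=q+q'\cdot(X-x)+\mathcal O(x^{-2}),\qquad Q_i^2=q^2+\mathcal O(x^{-5/2}).$$

The multipliers in (12) satisfy

$$\frac{|Y_i(Y_i-\mu_i)|}{V_i}=\Big|\xi_i^2+\frac{\mu_i\xi_i}{\sqrt{V_i}}\Big|\le2\sqrt x\,(1+\xi_i^2),\qquad \frac{Y_i^2}{V_i}\le2x(1+\xi_i^2),$$

so the remainders contribute $O(x^{-3/2})$. The means of the two multipliers are $1$ and $1+\mu_i^2/V_i$. Moreover,

$$E_\theta\Big\{\frac{Y_i(Y_i-\mu_i)}{V_i}(X-x)\Big\}=d_i\frac{\mu_i^2}{V_i}+O(\sqrt x).$$

To see this, note that each other cell contributes $O(\sqrt x)$ by independence. For cell $i$, use Lemma 2(a,b) above the threshold of that lemma. Below the threshold, both its contribution and $\mu_i^2/V_i$ are $O(1)$, by Lemma 2(d) and (1). Summing (12) gives

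$$R(\theta,\delta)-|I|=-2Dq+U(q^2-2q')+O(x^{-3/2}),\qquad U=\sum_{i\in I}d_i\kappa_i\,\frac{1+c_i}{1+c_i(\theta_i)} . \tag{13}$$

*Step 3: the sign.* For large $B$ we have $(b+2)U\le2Dx$ at every $\theta$. If the $c_i(\cdot)$ are constant, this follows from $U\le x$. Otherwise $b+2<2D$, and it follows because (2) gives $U\le(1+\varepsilon)\sum_id_i\kappa_i+C_\varepsilon$ for each $\varepsilon>0$.

With $v=v(x)$, direct calculation gives

$$q^2-2q'=\frac qx\Big(bv+2-\frac{1-v}2\Big)\le\frac qx(bv+2).$$

Also $q\ge b/(2x)$ and $1-v\ge\frac12(B/x)^{1/4}\ge\frac12(B/x)^{1/2}$. Substituting in (13),

$$R(\theta,\delta)-|I|\le-\frac{2Db}{b+2}\,q(1-v)+Cx^{-3/2}\le\Big\{C-\frac{Db^2\sqrt B}{2(b+2)}\Big\}x^{-3/2}.$$

This is negative for every $\theta$ once $B$ is large. □

### Appendix C. Admissibility Below the Threshold

*Proof of Theorem 1(a).* If $\Delta<1$, take $b_k=(2D_k-2-\varepsilon)_+$ with a small $\varepsilon>0$. In the stated case of equality, take the same $b_k$ with $\varepsilon=0$. Apply (6) to source $k$ with exponent $b_k$ and large $B$. By Theorem 2 and Lemma 1, the resulting single-target estimator $\delta$ is minimax. Let $F_k,x_k,X_k$ refer to source $k$, and put

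$$\pi(d\theta)=\prod_kF_k(x_k)\prod_iV_i\,d\theta_i,\qquad \bar\pi(d\theta)=\prod_kF_k(x_k)\prod_i(V_i+\mu_i)\,d\theta_i .$$

Also put $s(\theta)=e+\sum_{i=1}^n\kappa_i$ and $\hat s(y)=e+\sum_{i=1}^n\hat\kappa_i(y_i)$.

*Step 1: volume growth.* We have $d\log\mu_i/d\log\kappa_i=1+c_i(\theta_i)\to d_i$. So for $t\ge1$, the measure $(V_i+\mu_i)d\theta_i$ gives mass at most $Ct^{d_i+\varepsilon}$ to $\{\kappa_i\le t\}$. This holds with $\varepsilon=0$ if $c_i(\cdot)$ is constant. Splitting into geometric shells, the factor $\bar\pi_k$ belonging to source $k$ satisfies

$$\bar\pi_k\Big\{\sum_{i\in I_k}\kappa_i\le t\Big\}\le C\sum_{0\le j\le1+\log t}e^{j(D_k+n\varepsilon-b_k)} . \tag{14}$$

For our choice of $b_k$, the exponent $D_k+n\varepsilon-b_k$ is at most $2-D_k+(n+1)\varepsilon$. Multiplying over $k$, under either hypothesis of part (a) we obtain

$$\bar\pi\{s\le t\}\le Ct\log t,\qquad t\ge e. \tag{15}$$

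*Step 2: a posterior bound.* For $y_i>0$, let $\mathbb Q_i^y$ be the probability measure proportional to $V_i^{-1}p_\theta(y)\pi(d\theta)$. Since $\pi$ factors over sources, $\delta_i(y)$ is the mean of $\mu_i$ under $\mathbb Q_i^y$. We claim that

$$E_\theta\Big[\mathbf 1\{Y_i>0\}\int\{\mu_i(\theta)-\mu_i(\vartheta)\}^2\{s(\theta)-s(\vartheta)\}^2\,\mathbb Q_i^Y(d\vartheta)\Big]\le C(V_i+\mu_i)\,s(\theta). \tag{16}$$

By (11), the density of $\mathbb Q_i^y$ relative to $\Pi_0^{y_i}\otimes\bigotimes_{l\ne i}\Pi_2^{y_l}$ is at most $C\prod_k(X_k/x_k)^{b_k}$. By Lemmas 3 and 4, this density is $\mathcal O(1)$ and $s-\hat s=\mathcal O(\sqrt{\hat s})$. Both bounds hold under that product law, and also after weighting it by $(\mu_i-y_i)^2/\tau_i(y_i)$. Centering the two differences in (16) at $y_i$ and $\hat s$, the inner integral is therefore at most

$$C\{(y_i-\mu_i)^2+\tau_i(y_i)\}\{(\hat s-s)^2+\hat s\},$$

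where $\mu_i$ and $s$ are now evaluated at $\theta$. The function $y^2/\{1+\hat\kappa_i(y)\}$ is nondecreasing, so

$$\tau_i(y_i)\le y_i+\frac{\max(y_i,\mu_i)^2}{1+\kappa_i}\le y_i+2V_i(1+\xi_i^2).$$

The first factor in braces is thus at most $3(V_i+\mu_i)(1+\xi_i^2+y_i/\mu_i)$. Lemma 2(d) now gives (16).

*Step 3: approximation by finite priors.* For large $T$, let

$$h=\Big(1-\frac{\log\log s}{\log\log T}\Big)_+ .$$

The measure $h^2\pi$ is finite by (15). On $\{y_i>0\}$, define

$$\delta_i^h(y)=\frac{\int\mu_ih^2\,d\mathbb Q_i^y}{\int h^2\,d\mathbb Q_i^y},\qquad M_i(dy)=\Big\{\int h^2V_i^{-1}p_\theta(y)\,\pi(d\theta)\Big\}\nu(dy),$$

where $\nu$ is the product base measure. Set $\delta_i^h=0$ on $\{y_i=0\}$, and let $\mathcal E_T=\sum_i\int(\delta_i-\delta_i^h)^2dM_i$.

For independent $\theta,\vartheta$ drawn from $\mathbb Q_i^y$,

$$\operatorname{Cov}(\mu_i,h^2)=\tfrac12E\big[\{\mu_i(\theta)-\mu_i(\vartheta)\}\{h(\theta)-h(\vartheta)\}\{h(\theta)+h(\vartheta)\}\big].$$

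Since $\delta_i^h-\delta_i=\operatorname{Cov}(\mu_i,h^2)/Eh^2$, the Cauchy–Schwarz inequality gives

$$(\delta_i^h-\delta_i)^2\,Eh^2\le E\big[\{\mu_i(\theta)-\mu_i(\vartheta)\}^2\{h(\theta)-h(\vartheta)\}^2\big].$$

By symmetry, we may restrict to $s(\theta)\le s(\vartheta)$ at the cost of a factor two. On that set,

$$|h(\theta)-h(\vartheta)|\le\frac{s(\vartheta)-s(\theta)}{s(\theta)\log s(\theta)\,\log\log T}\,\mathbf 1\{s(\theta)\le T\}.$$

Integrate over $y$, apply (16), and then apply (15) on the shells $e^j<s\le e^{j+1}$. This gives

$$\mathcal E_T\le\frac C{(\log\log T)^2}\int_{s\le T}\frac{d\bar\pi}{s\log^2s}\le\frac C{(\log\log T)^2}\sum_{1\le j\le\log T}\frac1j\ \longrightarrow\ 0 .$$

*Step 4: conclusion.* Suppose $R(\theta,\delta')\le R(\theta,\delta)$ for all $\theta$. Then

$$e^{-\kappa_i}E_\theta\{\delta_i'(0,Y_{-i})-\mu_i\}^2\le nV_i .$$

Let $\theta_i\to-\infty$ with the other parameters fixed, so that $\kappa_i,\mu_i,V_i\to0$. It follows that $\delta_i'=0$ almost everywhere on $\{y_i=0\}$.

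For any estimator $\eta$ with this property, the Bayes risk under $h^2\pi$ equals that of $\delta^h$ plus $\sum_i\int(\eta_i-\delta_i^h)^2dM_i$. The Bayes risks of $\delta$ and $\delta'$ are finite. Comparing them and using the triangle inequality,

$$\sum_i\int(\delta_i'-\delta_i)^2dM_i\le4\mathcal E_T .$$

As $T$ grows, $h$ increases to one, so the left side is nondecreasing while the right side tends to zero. Each $M_i$ has a positive density on $\{y_i>0\}$. Hence $\delta'=\delta$ almost everywhere, and $\delta$ is admissible. □

### Appendix D. Inadmissibility Above the Threshold

We first describe all admissible minimax estimators in one cell. In this appendix, constants may also depend on the estimators under study and on the cutoffs chosen for them.

**Lemma 5.** *In a single cell with $c<1$, let $\delta$ be admissible with $E_\theta(\delta-\mu)^2\le V$ for all $\theta$. Put $H=(\delta-\mu)Y$.*

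*(a) Outside a $\nu$-null set, $\delta$ is nonnegative and nondecreasing.*

*(b) $E_\theta(\delta-Y)^2/V\to0$ as $\theta\uparrow\bar\theta$.*

*(c) For each $0<\gamma<(1-c)/(1+c)$, there are $z>0$ and $\theta_2\in\Theta$ such that*

$$E_\theta(H\mid Y>z)\ge\gamma\max\{V(\theta),V(\theta_2)\}\qquad\text{for all }\theta .$$

*Proof.* (a) Negative values could be replaced by zero, so $\delta\ge0$ almost everywhere. It suffices to show, for every rational $y\ge0$, that the essential supremum of $\delta$ on $[0,y]$ is at most its essential infimum on $(y,\infty)$.

If this fails, there are $a,\epsilon>0$ and sets $A_1\subset[0,y]$, $A_2\subset(y,\infty)$ of positive measure with $\delta\ge a+\epsilon$ on $A_1$ and $\delta\le a-\epsilon$ on $A_2$. Let

$$f_j=\frac{\mathbf 1_{A_j}}{P_{\hat\theta(a)}(A_j)},\qquad r_j=E_\theta f_j,\qquad f=f_2-f_1 .$$

By MLR, $(a-\mu)(r_2-r_1)\le0$. Therefore $E_\theta\{(\delta-\mu)f\}\le-\epsilon(r_1+r_2)$, while $E_\theta f^2\le C(r_1+r_2)$. So $\delta+tf$ dominates $\delta$ for small $t>0$, a contradiction.

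(b) Let $g=\delta-Y$ and $u(\theta)=E_\theta g$. Then $\dot u=E_\theta\{g(Y-\mu)\}$, and the risk bound reads

$$u^2\le E_\theta g^2\le-2\dot u . \tag{17}$$

Thus $u$ is nonincreasing, and $1/u$ has derivative at least $1/2$ wherever $u\ne0$. If $u$ were positive at some point, $1/u$ would remain positive to its left while tending to $-\infty$, which is impossible. If $u(\theta)<0$, then $1/u$ remains negative on $[\theta,\bar\theta)$, so $\bar\theta-\theta\le2/|u(\theta)|$. With Lemma 2(a),

$$0\ge u(\theta)\ge-\frac2{\bar\theta-\theta}=-\{2c+o(1)\}m . \tag{18}$$

Fix $\theta$ near $\bar\theta$ and integrate (17) over $[\theta-V^{-1/2},\theta]$. We find $t\in[0,1]$ such that $\vartheta=\theta-tV^{-1/2}$ satisfies

$$E_\vartheta g^2\le2|u(\theta)|\sqrt V\le Cm\sqrt V\le CV\kappa^{-1/2}.$$

Since $p_\theta/p_\vartheta=e^{t\xi}E_\theta e^{-t\xi}$, the Cauchy–Schwarz inequality and Lemma 2(a) give

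$$\{E_\theta(g\xi)\}^2\le E_\vartheta g^2\cdot E_\theta(\xi^2p_\theta/p_\vartheta)\le CV\kappa^{-1/2}.$$

By (17), $E_\theta g^2\le2\sqrt V\,|E_\theta(g\xi)|\le CV\kappa^{-1/4}$.

(c) We have $E_\theta H=V+\dot u+u\mu$. By (b), $\dot u=o(V)$. Then (1) and (18) give

$$\liminf_{\theta\uparrow\bar\theta}\frac{E_\theta H}V\ge1-\frac{2c}{1+c}>\gamma .$$

Choose $\theta_2$ with $E_\theta H\ge\gamma V$ for $\theta\ge\theta_2$. The estimator $\delta$ is essentially unbounded, because $V=o(\mu^2)$. We can therefore choose $z\ge V(\theta_2)$ such that $a=\operatorname{ess\,sup}_{[0,z]}\delta$ is at least $\mu(\theta_2)+1$. By (a), $\delta\le a$ on $\{Y\le z\}$ and $\delta\ge a$ on $\{Y>z\}$, almost everywhere.

If $\theta<\theta_2$, then $H\ge z\ge V(\theta_2)$ on $\{Y>z\}$, which suffices since $\gamma<1$. Now let $\theta\ge\theta_2$. If $\mu\ge a$, then $H\le0$ on $\{Y\le z\}$, while $E_\theta H>0$. If $\mu<a$, then $H\le(a-\mu)z$ on $\{Y\le z\}$ and $H\ge(a-\mu)z$ on $\{Y>z\}$. In both cases $E_\theta(H\mid Y>z)\ge E_\theta H\ge\gamma V$. □

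*Proof of Theorem 1(b).* Let $\delta$ be minimax and single-target, and let $L$ be as in Section 3.3. By Lemma 1, each $\delta_i$ with $i\in L$ has risk at most one. We may assume that each is admissible in its own cell, since otherwise $\delta$ is already inadmissible.

Because $\sum_{i\in L}(1-c_i)=\Delta>1$, we can choose $0<\gamma_i<(1-c_i)/(1+c_i)$ and $\eta>0$ with

$$(1-2\eta)\sum_{i\in L}d_i\gamma_i\ge1 . \tag{19}$$

Take $z_i$ from Lemma 5(c). Let $\mathcal A=\{Y_i>z_i\text{ for all }i\in L\}$, and let $E^*$ denote expectation given $\mathcal A$. The cells remain independent under this conditioning. Define $x$ and $X$ by (5) with $I=L$, and put $a_i=E^*H_i/V_i\ge\gamma_i$. For the estimator (8),

$$R(\theta,\delta^*)-R(\theta,\delta)=P_\theta(\mathcal A)\sum_{i\in L}\Big\{-2\varepsilon d_i\frac{E^*(H_i/X)}{V_i}+\varepsilon^2d_i^2\frac{E^*(Y_i^2/X^2)}{V_i}\Big\}. \tag{20}$$

We claim that, for large $B$ and all $\theta$,

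$$\frac{xE^*(H_i/X)}{V_i}\ge(1-\eta)a_i-\frac{\kappa_i}x,\qquad \frac{xE^*(Y_i^2/X^2)}{V_i}\le Ca_i . \tag{21}$$

First, $\hat\kappa_l-\kappa_l=\mathcal O(\sqrt{1+\kappa_l})$ under the conditional law, for each $l\in L$. Above the threshold of Lemma 2, this follows from Lemma 2(d), because $P_\theta(Y_l>z_l)$ is bounded below. Below the threshold, MLR bounds all conditional moments of $Y_l$. Hence $X-x=\mathcal O(\sqrt x)$, and Lemma 4 gives

$$\frac xX=1-\frac{X-x}x+\mathcal O(x^{-1}). \tag{22}$$

We split the range of $\theta_i$ at a point $\theta_i^\circ$ close to $\bar\theta_i$, chosen before $B$.

*Case 1: $\theta_i>\theta_i^\circ$.* Write $\zeta_i=(\delta_i-Y_i)/\sqrt{V_i}$, so that

$$H_i/V_i=(\xi_i+\zeta_i)(\xi_i+\mu_i/\sqrt{V_i}).$$

Under the conditional law, the first factor is bounded in $L^2$ and the second is $\mathcal O(\sqrt{\kappa_i})$. The remainder in (22) therefore contributes $O(x^{-1/2})$ to $xE^*(H_i/X)/V_i$. By independence, the cells $l\ne i$ in the linear term contribute $a_iO(x^{-1/2})$. For cell $i$, Lemma 2(b) gives

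$$\frac{d_iE^*\{H_i(\hat\kappa_i-\kappa_i)\}}{V_i}=d_i\frac{\mu_i^2}{V_i}E^*\{(\xi_i+\zeta_i)\xi_i\}+O(\sqrt{\kappa_i})=\{1+o(1)\}\kappa_i$$

as $\theta_i\uparrow\bar\theta_i$. Here we used (1), Lemma 5(b), the moment bounds on $\xi_i$, and $P_\theta(Y_i>z_i)\to1$. Thus

$$\frac{xE^*(H_i/X)}{V_i}=a_i\{1+O(x^{-1/2})\}-\{1+o(1)\}\frac{\kappa_i}x,$$

where the $o(1)$ depends only on $\theta_i$. Since $a_i\ge\gamma_i$ and $\kappa_i\le x$, the first bound in (21) holds once $\theta_i^\circ$ is close enough to $\bar\theta_i$ and $B$ is large. The second follows from $Y_i^2/V_i=\mathcal O(\kappa_i)$ and $x/X=\mathcal O(1)$.

*Case 2: $\theta_i\le\theta_i^\circ$.* The point $\theta_i^\circ$ is now fixed. By Lemma 5(a) and MLR, $E^*(\delta_i-\mu_i)^2\le C$ and $Y_i=\mathcal O(1)$ under the conditional law. So (22) gives

$$xE^*(H_i/X)=E^*H_i+O(B^{-1/2}),\qquad xE^*(Y_i^2/X^2)=O(B^{-1}).$$

By Lemma 5(c), $E^*H_i$ is bounded below by a positive constant. Both bounds in (21) follow for large $B$.

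Finally, let $A=\sum_{i\in L}d_ia_i$. We have $\sum_{i\in L}d_i\kappa_i\le x$, and (19) gives $(1-\eta)A-1\ge\eta A$. Substituting (21) in (20),

$$R(\theta,\delta^*)-R(\theta,\delta)\le\frac{P_\theta(\mathcal A)\,A}x\,(-2\varepsilon\eta+C\varepsilon^2).$$

For small $\varepsilon>0$, this is strictly negative at every $\theta$. Hence $\delta$ is inadmissible. □
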